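# A Sharp Threshold for Truthful Equilibria in Linear Common Agency Models with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper I ask how large externalities in bids can be before truthful equilibria become hard to calculate. I consider common agency games with $n\ge3$ principals, a finite list of actions and utilities that are linear in bids. With negative externalities, truthful equilibria are known to be efficient whenever a unit of the others' bids costs each principal less than a unit of his own. I show that for existence and calculation the correct bound on this cost ratio is not $1$ but exactly $1/(n-1)$. Up to this bound, if budgets do not bind, a truthful equilibrium exists and linear programming finds it. If the bound is raised, even by $2^{-n}$, there may be no truthful equilibrium, and deciding whether there is one is NP-complete. A related lower bound holds without externalities. For every fixed $\varepsilon>0$, finding a truthful equilibrium is PPAD-hard if the marginal utility of money may vary across actions by a factor of $1+n^{-1+\varepsilon}$.

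## 1 Introduction

In a common agency game several principals offer payments to one agent in order to influence his action. Most applications solve this game by selecting a truthful equilibrium, a concept due to Bernheim and Whinston (1986) and extended beyond quasi linear utility by Dixit et al. (1997). One of the usual arguments for this selection is that truthful equilibria are easy to calculate.

Boultzis (2020) carries the argument to games in which each principal also cares about the bids of the others. He proves that truthful equilibria remain plausible and efficient if these externalities are small, and he gives conditions from which to calculate them. His notion of smallness depends on the sign of the externality. With $n$ principals, a positive cross effect must be less than $1/(n-1)$ times the own effect. A negative cross effect only has to be less than the own effect.

However, these conditions describe an equilibrium. They do not say whether one exists or how to find it. So, how far can the calculation result be turned into an existence theorem and an algorithm? I answer this question for games with linear utilities and a finite list of actions.

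The answer is that negative externalities need the bound $1/(n-1)$ as well. Suppose that budgets do not bind. If negative cross effects are at most $1/(n-1)$ times the own effect, a truthful equilibrium exists and can be found by solving one linear program per action. The same holds in the whole range that Boultzis allows for positive externalities. If instead the bound on negative cross effects is raised by any amount, existence can fail. Moreover, deciding existence is NP-complete even when the increase is exponentially small. This lower bound is the main result of the paper.

I also consider the model of Dixit et al. (1997), which has income effects but no externalities. There, income effects that vanish as $n$ grows already make a truthful equilibrium as hard to find as a mixed Nash equilibrium of an arbitrary two-player game.

My work relates to the literature on the structure of truthful payoffs. With quasi linear utility and no externalities, these payoffs form the principals' Pareto frontier of the core (Bernheim and Whinston, 1986; Laussel and Le Breton, 2001). One of them can therefore be found by minimizing the agent's revenue over a polyhedron, as in core-selecting auctions (Day and Raghavan, 2007; Day and Milgrom, 2008). My algorithm adapts this idea, and it uses the aggregate structure of common agency emphasized by Martimort and Stole (2012). Ko (2011) studies non-transferable utility and budget constraints. He shows that equilibria in the sense of Dixit et al. may then fail to exist, whereas my examples work without any budget constraint. Finally, Balkanski et al. (2024) prove hardness results for competitive equilibria with non quasi linear buyers. I know of no earlier computational lower bound for truthful equilibria when the actions are listed explicitly.

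Section 2 sets up the model and section 3 states the results. Section 4 replaces externalities with income effects. Section 5 discusses the scope of the results, section 6 gives an application and section 7 concludes. The main proof is in appendix A and the remaining proofs are in appendix B.

## 2 Model

### 2.1 Setting

The set of principals is $I=\{1,\dots,n\}$, with $n\ge3$. For a vector $x$ I write $\tilde x=\sum_jx_j$ and $\tilde x_{-i}=\tilde x-x_i$. For a number $y$ I write $y^+=\max\{y,0\}$.

***Agent.*** The agent picks an action $a$ from a finite set $A$. If he receives the bids $b\in R^n$, his utility is
$$u_0(a,b)=v_0(a)+\tilde b .$$

***Principals.*** Principal $i$ picks a bidding function with $0\le b_i(a)\le\overline{b_i}(a)$ for all $a$. I call $\overline{b_i}(a)\in(0,\infty]$ a cap. The game has a **common cap** $K$ if all caps equal $K$, and it is **uncapped** if $K=\infty$. The utility of principal $i$ is
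$$u_i(a,b)=v_i(a)-b_i-g_i(a)\,\tilde b_{-i}.$$
Thus $g_i(a)$ is the ratio of the cross effect to the own effect. I call a game of this form a **linear game**.

***Timing.*** The principals announce their bidding functions at the same time. Then the agent acts and collects the bids.

In computational statements the input is the list of the rational numbers $v_0(a)$, $v_i(a)$, $g_i(a)$ and any finite caps, written in binary. In particular, the agent's own problem is trivial.

### 2.2 Equilibrium

The next two definitions are definitions 3–5 of Boultzis (2020), specialized to this setting.

**Definition 1.** *Equilibrium*: An action $a^o$ and feasible bidding functions $b(\cdot)$ form an equilibrium if:

**a)** $a^o$ maximizes $u_0(a,b(a))$, and

**b)** no principal $i$ has a feasible $b_i'(\cdot)$ and a maximizer $a'$ of $u_0(a,b_i'(a),b_{-i}(a))$ with $u_i(a',b_i'(a'),b_{-i}(a'))>u_i(a^o,b(a^o))$.

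### 2.3 Truthful equilibrium

**Definition 2.** *Truthful equilibrium*: Feasible bidding functions $b(\cdot)$ are truthful relative to $U\in R^n$ if, for all $i$ and $a$,
$$u_i(a,b(a))>U_i\ \Rightarrow\ b_i(a)=\overline{b_i}(a),\qquad u_i(a,b(a))<U_i\ \Rightarrow\ b_i(a)=0 .$$
An equilibrium is truthful if its bidding functions are truthful relative to the equilibrium utilities of the principals.

### 2.4 Additional assumptions

For linear games, assumption E of Boultzis (2020) takes the following form.

**Assumption.** *Small externalities*: Either $0<g_i(a)<1$ for all $i,a$ (negative externalities), or $-\frac1{n-1}<g_i(a)<0$ for all $i,a$ (positive externalities).

Linear games with small externalities and finite caps are covered by proposition 5(a-iii) of that paper. In particular, all their truthful equilibria are Pareto efficient.

**Definition 3.** *Spread*: The spread of a linear game with small externalities is
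$$\rho=\max_{i,a,a'}\frac{1-g_i(a)}{1-g_i(a')}.$$
The critical spread is $\sigma=\dfrac{n-1}{n-2}$.

Now fix utility levels $U$ for the principals and $w$ for the agent, and define
$$\phi_i(a)=\frac{v_i(a)-g_i(a)\,(w-v_0(a))-U_i}{1-g_i(a)},\qquad \beta_i(a)=\min\{\overline{b_i}(a),\phi_i(a)^+\}.\tag{1}$$
The number $\phi_i(a)$ is the bid that leaves principal $i$ with $U_i$ when total bids leave the agent with $w$. I call an action **tight** if $v_0(a)+\tilde\beta(a)=w$.

**Proposition 1.** *Characterization*

A linear game with small externalities has a truthful equilibrium with action $a^o$ and utilities $(U,w)$ if and only if:

**(T1)** $v_0(a)+\tilde\beta(a)\le w$ for all $a$.

**(T2)** $a^o$ is tight and $\phi_i(a^o)\ge0$ for all $i$.

**(T3)** For every $i$ there is a tight action $a$ with $\phi_i(a)\le0$.

**(T4)** $\phi_i(a)\le\overline{b_i}(a)$ for all $i$ and all tight $a$.

The bidding functions are determined by $U$ and can be calculated from it in polynomial time.

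Proof: See appendix B.1.

This is a finite dimensional counterpart of proposition 3 of Boultzis (2020). Two remarks make it easier to use.

First, put $p_i=U_i+w$, $r_i(a)=1/(1-g_i(a))$ and $k_i(a)=r_i(a)\big(v_i(a)+g_i(a)v_0(a)\big)$. Then
$$\phi_i(a)=w-r_i(a)\,p_i+k_i(a).\tag{2}$$
I call $r_i(a)$ a slope. By changing the unit of $p_i$, I can multiply all slopes of principal $i$ by any positive constant.

Second, for $S\subseteq I$ define
$$F(a,S)=v_0(a)+\sum_{j\in S}\phi_j(a)-w .$$
Suppose that no cap binds, meaning that $\phi_i(a)\le\overline{b_i}(a)$ for all $i,a$. Then (T4) holds, and (T1) says that $F(a,S)\le0$ for all $a,S$. Given (T1), condition (T2) says that $F(a^o,I)=0$. In an uncapped game, I call the set of points $(p,w)$ that satisfy (T1) and (T2) for some $a^o$ the **core**.

## 3 Results

The three propositions that follow describe what happens below, at and above the critical spread.

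**Proposition 2.** *Calculation*

Every uncapped linear game with small externalities and $\rho<\sigma$ has a truthful equilibrium. One can be found in polynomial time by solving $|A|$ linear programs. It remains a truthful equilibrium under any caps that are at least as large as its bids.

Proof: See appendix B.2.

**Proposition 3.** *Non-existence*

Let $n\ge3$ and $0<\gamma_0\le\gamma<1$. Consider the linear game with $A=I$, $v_0=0$ and
$$\big(v_i(a),g_i(a)\big)=\begin{cases}(-1,\gamma)&\text{if }a=i\\(0,\gamma_0)&\text{if }a\ne i.\end{cases}$$
If its spread $\rho=(1-\gamma_0)/(1-\gamma)$ is at least $\sigma$, this game has no truthful equilibrium under any common cap $K\in(0,\infty]$.

Proof: See appendix B.3.

This game explains the value of $\sigma$. When total bids rise by one unit, each principal is willing to pay $1-1/\rho$ more to avoid the action that exposes him most. At each action $n-1$ principals react in this way. The feedback $(n-1)(1-1/\rho)$ reaches one exactly at $\rho=\sigma$.

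One might hope that a simple additional condition separates the games that have a truthful equilibrium from those that do not. The next result excludes every such condition that can be checked in polynomial time, unless P = NP.

**Proposition 4.** *Hardness*

Consider the problem of deciding whether an uncapped linear game with small negative externalities has a truthful equilibrium.

**a)** Let $\varepsilon(n)>0$ be rational and computable in time polynomial in $n$, for example $\varepsilon(n)=2^{-n}$. The problem is NP-complete for games with $g_i(a)\le\frac1{n-1}+\varepsilon(n)$ for all $i,a$.

**b)** Let $\gamma\in(0,1)$ be any constant. The problem is NP-complete for games with $g_i(a)\le\gamma$ for all $i,a$, even if all numerators and denominators in the input are bounded by a polynomial in $n$.

**c)** Both statements remain true if a finite common cap is part of the input. For the games built in the proof, every sufficiently large cap gives the same answer as no cap.

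Proof: See appendix A.

A proposed equilibrium can be checked in polynomial time through proposition 1. Hence, unless P = NP, no polynomial algorithm finds a truthful equilibrium in all those games of these classes that have one.

The idea behind part (a) is that at the critical spread a rise in all bids can sustain itself, so one scalar is left undetermined. Any additional spread allows the principals to react slightly to this scalar and to each other. I use these reactions to read a truth assignment from the scalar and to test it against a formula.

Proposition 5 restates these results in terms of the size of the externalities.

**Proposition 5.** *Threshold*

**a)** An uncapped linear game with small externalities has a truthful equilibrium, which can be found in polynomial time, in each of the following cases:

**(i)** the externalities are positive;

**(ii)** each $g_i(a)$ is independent of $a$;

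**(iii)** $0<g_i(a)\le\frac1{n-1}$ for all $i,a$.

**b)** The constant in (iii) is best possible. For each $n\ge3$, existence can fail under any larger constant. Under the bound $\frac1{n-1}+2^{-n}$, deciding existence is NP-complete.

Proof: In case (i) $\rho<\frac n{n-1}<\sigma$, and in case (ii) $\rho=1$. In case (iii) $1/\sigma\le1-g_i(a)<1$, so again $\rho<\sigma$. Thus proposition 2 gives (a). If $\frac1{n-1}<\gamma<1$, then $1/(1-\gamma)>\sigma$, so proposition 3 applies for small $\gamma_0$. The last claim is proposition 4(a). Q.E.D.

## 4 Income effects

In this section I remove the externalities and let the marginal utility of money depend on the action instead:
$$u_i(a,b_i)=v_i(a)-m_i(a)\,b_i,\qquad m_i(a)>0 .$$
The agent is as before. I call this a **game with income effects** and define its spread as $\rho=\max_{i,a,a'}m_i(a)/m_i(a')$. The case $\rho=1$ is the quasi linear model.

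Such a game has **strong deep pockets** if the caps are finite and $u_i(a,\overline{b_i}(a))$ is a subsistence level that does not depend on $a$. This is the budget constraint of Dixit et al. (1997).

**Proposition 6.** *Calculation with income effects*

**a)** Every uncapped game with income effects and $\rho<\sigma=1+\frac1{n-2}$ has a truthful equilibrium, which can be found in polynomial time.

**b)** Fix $\varepsilon\in(0,1)$. Finding a truthful equilibrium is PPAD-hard for games with income effects and $\rho\le1+n^{-1+\varepsilon}$ that are guaranteed to have one. This holds both for uncapped games and for games with strong deep pockets.

Proof: See appendix B.4.

With strong deep pockets, the games in part (b) belong to setting (a-i) of proposition 5 of Boultzis (2020). Replacing each bid by a constant minus that bid turns them into market games, which is his setting (a-ii). Thus each of the three settings in part (a) of his proposition contains games whose truthful equilibria are hard to find.

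## 5 Discussion

The lower bounds do not contradict the propositions of Dixit et al. (1997) or Boultzis (2020), which concern the properties of truthful equilibria. They show that solving the equilibrium conditions can be intractable. Since they hold for linear games, they also hold for every wider class.

The source of the difficulty is condition (T3). In all the uncapped games above, a linear function can be minimized over the core with $|A|$ linear programs. In the quasi linear model this is enough, because each core point that is Pareto optimal for the principals satisfies (T3). Ko (2011) obtains a related equivalence for non-transferable utility under modified definitions of equilibrium. Under definitions 1 and 2 the implication fails, as the next example shows.

**Example 1**

Consider an uncapped game with three principals and two actions. At the first action $u_0=\tilde b$ and $u_i=-b_i$. At the second action $u_0=\tilde b-1$, $u_1=-2-b_1$, and $u_j=2-2b_j$ for $j=2,3$.

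Write $y=-U$. Only the first action can satisfy (T1) and (T2) together, and the core is given by
$$y\ge0,\qquad w=\tilde y,\qquad y_1\ge1-\tfrac12(y_2+y_3).$$
The point $y=(0,2,0)$ is Pareto optimal for the principals within the core. Yet principal 2 bids $2$ on both actions there, so he gains by cutting both bids equally. The only truthful equilibrium has $y=(1,0,0)$.

For this reason the objective of the linear programs must be chosen with care. The condition $\rho<\sigma$ is what makes a suitable choice available in the proofs.

The negative results for uncapped games do not rely on the tie-breaking in definition 1. The proof that (T1)–(T3) are necessary uses only a deviation that leaves the agent with a unique best action.

Some questions remain open. All my lower bounds concern exact equilibria. I do not settle the complexity of deciding existence when the spread is exactly $\sigma$. With income effects I determine the exponent of the threshold, but not its exact value.

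## 6 Application

The game in proposition 3 can be read as a siting problem. A politician must place an unwanted facility in one of $n$ districts, and the host district loses one unit. The districts offer campaign contributions. Each district dislikes the influence that the others buy. This influence costs it $\gamma$ per unit if it is the host, because it then depends on the politician for compensation, and $\gamma_0\le\gamma$ per unit otherwise. Suppose that the game is uncapped.

If $\rho<\sigma$, there is a truthful equilibrium in which each district offers nothing for its own site and
$$y=\frac1{(n-1)(1-\gamma)-(n-2)(1-\gamma_0)}$$
for every other site. Indeed, this $y$ is positive and solves
$$-1-\gamma(n-1)y=-y-\gamma_0(n-2)y .$$
So every player is indifferent among the sites, and (T1)–(T4) hold. Contributions grow without bound as $\rho$ approaches $\sigma$, and from that point on there is no truthful equilibrium. With 101 districts, the values $\gamma_0=0.001$ and $\gamma=0.011$ are already too far apart.

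Other equilibria survive. Let district 1 offer $w=1/(1-\gamma)$ for site 2, let district 2 offer $w$ for site 1, and let all other bids be zero. After any deviation the politician can still obtain $w$. Hence districts 1 and 2 cannot get more than $-w=-1-\gamma w$, and the other districts cannot get more than $-\gamma_0w$. These are exactly their utilities at site 1. In this application, therefore, it is the truthful refinement that fails.

## 7 Conclusions

In this paper I locate the point at which negative externalities in bids stop being harmless for truthful equilibria in linear games. Efficiency holds as long as the cross effect is smaller than the own effect. When budgets do not bind, existence and polynomial time calculation are guaranteed up to a ratio of $1/(n-1)$. Beyond this ratio existence can fail, and deciding it is NP-complete.

For applied work, the quantity to check is how much the externality varies across the actions of the agent. With many principals, even a little variation can leave a model without a truthful equilibrium.

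## A Appendix

### Proof of proposition 4

The problem is in NP, with or without caps. A certificate lists $a^o$, the tight actions, the actions used in (T3), and which of the three linear formulas in (1) gives each $\beta_i(a)$. Given this information, (T1)–(T4) become linear equations and weak or strict linear inequalities in $(U,w)$. Their solvability can be decided in polynomial time.

For hardness, I first embed certain systems of equations in games. Then I encode 3-SAT, which is NP-complete (Cook, 1971), in such systems.

Let $N\ge2$ and let $0<\alpha\le1/10$ be rational. An **$\alpha$-system** consists of non-empty finite lists $L_0,L_1,\dots,L_N$ of rational affine functions
$$f(t,q)=\kappa+e_0t+\sum_{j=1}^Ne_jq_j,\qquad|\kappa|\le1,\quad|e_j|\le\alpha\ \ (0\le j\le N),$$
with two properties. For $i\ge1$, the functions in $L_i$ have $e_i=0$. Also, the inequalities $f\ge0$ for $f\in L_0$ imply $|t|\le1$ and $|q_j|\le1$ for all $j$. A **solution** is a point $(t,q)$ with
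$$f(t,q)\ge0\ \ (f\in L_0),\qquad q_i=\min_{f\in L_i}f(t,q)\ \ (1\le i\le N).$$

**Lemma 1**

From an $\alpha$-system one can construct in polynomial time a linear game with $n=3N$ principals and $0<g_i(a)\le\frac1{n-1}+4\alpha$, with the following property. For every common cap $K\in[35n+40/\alpha,\infty]$, the game has a truthful equilibrium if and only if the system has a solution.

Proof of lemma 1:

**Part 1. The game.** Let $G=\{1,\dots,N\}$, $D=I\setminus G$ and $\tau=\sigma\left(1-\frac1{2N}\right)$. Since $N\ge2$,
$$\sigma\le\tfrac54,\qquad\tau=\frac{6N^2-5N+1}{6N^2-4N}\le1,\qquad\sigma\tau\ge\Big(1+\frac2{3N}\Big)\Big(1-\frac1{2N}\Big)\ge1 .$$
Put $c_j=1$ for $j\in G$ and $c_j=\tau$ for $j\in D$, and define
$$\underline r_j=(1-2\alpha)c_j,\qquad\overline r_j=(1+\alpha)\sigma c_j .$$
Then $c_j\ge0.8$ and $0.64\le\underline r_j<\overline r_j\le1.375$.

There are three kinds of actions: one *target* $o$, a *guard* $h_i$ for each $i\in I$, and a *threat* for each of the following pairs:

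- $(i,f)$ with $i\in G$ and $f\in L_i$;
- $(n,f)$ with $f\in L_0$;
- $(i,0)$ with $i\in D$, where $0$ is the zero function.

I call $i$ the *victim* of the guard $h_i$ and of the threat $(i,f)$. For a threat with function $f$, define
$$\hat e_j=e_j\ \ (j\in G),\qquad\hat e_j=\frac{e_0-\sum_{l=1}^Ne_l}{2N-1}\ \ (j\in D,\ j\ne n),\qquad\hat e_n=0 .$$
Then $|\hat e_j|\le\alpha$, because $N+1\le2N-1$. Moreover, $\hat e_i=0$ for the victim $i$.

I specify the game in the form (2):

| Action | $v_0$ | $\phi_j$ if $j$ is not the victim | $\phi_i$ for the victim $i$ |
|---|---|---|---|
| target $o$ | $-5n$ | $w-\sigma p_j+5$ for $j\in G$; $\ w-\tau p_j+5$ for $j\in D$ | no victim |
| threat $(i,f)$ | $-5(n-1)-\kappa$ | $w-(1+\hat e_j)p_j+5$ | $w-\overline r_ip_i-30n$ |
| guard $h_i$ | $-5$ | $w-\underline r_jp_j-5$ | $w-\overline r_ip_i-30n$ |

Note that $-5n\le v_0(a)\le-5$ for all $a$. Since $c_j\le1\le\sigma c_j$, every slope of principal $j$ either equals $\underline r_j$, in the last row, or lies in
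$$[(1-\alpha)c_j,\ \overline r_j]\subseteq[\underline r_j+\alpha/2,\ \overline r_j].\tag{3}$$

To obtain utility functions, multiply the slopes of principal $j$ by $(1+\alpha)/\underline r_j$. Each new slope $r$ satisfies
$$1<r\le\frac{(1+\alpha)^2\sigma}{1-2\alpha}\le\frac\sigma{1-4\alpha}.$$
If $k$ is the corresponding constant in the table, set $g_j(a)=1-1/r$ and $v_j(a)=k/r-g_j(a)v_0(a)$. Then $0<g_j(a)\le\frac1{n-1}+4\alpha<1$. By (2), this game has the $\phi_j(a)$ of the table, with $p_j=(1+\alpha)(U_j+w)/\underline r_j$.

**Part 2. New coordinates.** Put $t=\tilde p-(n-2)w$ and $q_j=p_j-t$ for all $j\in I$. This change of variables is invertible:
$$p_j=q_j+t,\qquad w=\frac{\tilde q+(n-1)t}{n-2}.$$
The slopes at the target add up to $\sigma N+2N\tau=\sigma(n-1)$. Therefore
$$F(o,I)=(n-1)w-\sigma\sum_{j\in G}p_j-\tau\sum_{j\in D}p_j=(\sigma-\tau)\sum_{j\in D}q_j .\tag{4}$$
For a threat $a=(i,f)$,
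$$F(a,I\setminus\{i\})=q_i-\kappa-\sum_j\hat e_jp_j .\tag{5}$$
If $q_j=0$ for all $j\in D$, the right side of (5) equals $q_i-f(t,q)$.

Call a point *regular* if $q_j=0$ for $j\in D$, $|q_j|\le1$ for $j\in G$, and $|t|\le1$. At a regular point $|p_j|\le2$ and $|w|\le\frac{4N-1}{3N-2}<2$. So $|w-rp_j|<5$ for every slope $r$ in the table. It follows that the entries with constant $+5$ lie in $(0,10)$ and all other entries are negative. Consequently:

- no cap binds;
- the target satisfies (T1) and (T2), by (4);
- each guard satisfies (T1) strictly, since $-5<w$;
- the threat $(i,f)$ satisfies (T1) if and only if $q_i\le f(t,q)$, and it is tight if and only if equality holds.

Thus (T3) holds for $i$ exactly when some threat with victim $i$ is tight. For $i\in D$ the threat $(i,0)$ is always tight. Hence a regular point satisfies (T1)–(T4) if and only if $(t,q_1,\dots,q_N)$ solves the system.

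Every solution defines a regular point, and so a truthful equilibrium. For the converse, take any point and any $a^o$ that satisfy (T1)–(T4). It remains to show that this point is regular.

**Part 3. No cap binds.** Suppose that $\phi_l(a)>K$ for some $l$ and $a$. Then (T1) gives $w\ge K-5n\ge30n+40/\alpha$. By (T3), every $j$ has a slope $r$ with $rp_j\ge w-30n$. Hence $p_j\ge20/\alpha$ for all $j$.

Put $y_j=w-\underline r_jp_j-5$. By (3), every entry $\phi_j$ of the table either equals $y_j$ or is at most $w-(\underline r_j+\alpha/2)p_j+5\le y_j$.

Take $i\ne l$ and a tight action $a'$ with $\phi_i(a')\le0$. Then
$$w=v_0(a')+\tilde\beta(a')\le-5+\sum_{j\ne i}\min\{K,y_j^+\}\le v_0(h_i)+\tilde\beta(h_i)\le w .$$
So $h_i$ is tight, and (T4) gives $y_l\le K$. This contradicts $K<\phi_l(a)\le y_l$.

Since no cap binds, $F(a,S)\le0$ for all $a,S$, and $F(a^o,I)=0$.

**Part 4. The agent chooses the target.** Suppose instead that $a^o$ has a victim $i$. For $l\ne j$, the inequality $F(h_l,\{j\})\le0$ gives $\underline r_jp_j\ge-10$. Hence $p_j\ge-20$ for all $j$.

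The inequality $F(h_l,I\setminus\{l\})\le0$ reads
$$\sum_{j\ne l}\underline r_jp_j\ge(n-2)w-5n .$$
Adding these inequalities over $l\ne i$ and dividing by $n-2$ yields
$$\sigma\underline r_ip_i+\sum_{j\ne i}\underline r_jp_j\ge(n-1)w-5\sigma n .$$
On the other hand, let $r_j$ be the slopes at $a^o$ in the table. Then $F(a^o,I)=0$ implies
$$\overline r_ip_i+\sum_{j\ne i}r_jp_j\le(n-1)w-30n+1 .$$
Subtracting gives
$$(\overline r_i-\sigma\underline r_i)p_i+\sum_{j\ne i}(r_j-\underline r_j)p_j\le1-30n+5\sigma n<-20n .$$
All $n$ coefficients on the left lie in $[0,1]$, so the left side is at least $-20n$. This is a contradiction.

**Part 5. Regularity.** Since $a^o=o$, equation (4) gives $\sum_{j\in D}q_j=0$. By (5), the threats $(j,0)$ give $q_j\le0$ for $j\in D$. So $q_j=0$ on $D$. Then the threats $(n,f)$ give $f(t,q)\ge q_n=0$ for all $f\in L_0$, which implies $|t|\le1$ and $|q_j|\le1$. The point is regular, and the lemma follows.

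Now take a 3-SAT formula with variables $X_0,\dots,X_\ell$ and $s$ clauses, where $\ell,s\ge1$. Given real numbers $x_0,\dots,x_\ell$, let the literal $X_j$ have value $x_j$ and its negation have value $-x_j$. If every clause has a literal of positive value, the signs of the $x_j$ give a satisfying assignment.

**Proof of (a).** Let $N=\ell+s$. Consider the following conditions on $x_0,\dots,x_N$:
$$\begin{aligned}
&x_i=\min\{2-3x_{i-1},\ 2+3x_{i-1}\}&&(1\le i\le\ell),\\
&x_{\ell+l}=\min\{-\lambda:\lambda\text{ is the value of a literal of clause }l\}&&(1\le l\le s),\\
&x_{\ell+l}\le-\tfrac13&&(1\le l\le s),\\
&-1\le x_i\le1&&(0\le i\le N).
\end{aligned}$$
If they hold, every clause has a literal of value at least $1/3$, so the formula is satisfiable.

Conversely, take a satisfying assignment, with $\theta_i=1$ for true and $\theta_i=-1$ for false. Set $x_\ell=\theta_\ell$ and, working backwards, $x_{i-1}=\theta_{i-1}(2-x_i)/3$. Then the first line holds, and $x_i$ has sign $\theta_i$ and absolute value in $[1/3,1]$ for $i\le\ell$. Defining $x_{\ell+l}$ by the second line satisfies the last two lines.

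Let $\alpha=\min\{1/10,\varepsilon(3N)/4\}$ and $\delta=\alpha/3$. Substitute $t=x_0$ and $q_i=\delta^ix_i$. Multiply the equation for $x_i$ by $\delta^i$ and each inequality by $\delta^{N+1}$. The right side of each equation involves only unknowns of lower index. Hence all coefficients are at most $3\delta=\alpha$ in absolute value, and all constants are at most $1$. The result is an $\alpha$-system whose numbers have polynomially many digits. Lemma 1 now gives (a).

The first line above iterates a tent map, which is a known way to store many bits in one number. Related constructions appear in Klee and Minty (1972) and Telgarsky (2016), and in the hardness proof of Sugishita and Carvalho (2025) for bilevel programs with one upper-level variable.

**Proof of (b).** Fix an integer $d\ge\max\{10,5/\gamma\}$ and let $\alpha=1/d$. For each variable $X_j$ introduce a block of $d+1$ unknowns, and require each of them to equal the average of the other $d$. These equations hold exactly when the block is constant. Let $x_j$ be the first unknown of the block.

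For each clause $l$ introduce an unknown $z_l$ with the equation $z_l=\min\{-\alpha\lambda\}$, where $\lambda$ runs over the values of its literals. The list $L_0$ consists of $\alpha(1\pm t)$, of $\alpha(1\pm q_j)$ for every unknown $q_j$, and of $\alpha(-z_l-\alpha)$ for every clause.

This is an $\alpha$-system. In a solution every clause has a literal of value at least $1$. Conversely, a satisfying assignment gives a solution with $x_j=\pm1$ and $t=0$. Since $n>3d$, lemma 1 yields a game with $g_i(a)\le5/d\le\gamma$. Each number in this game is obtained from $n$ and $d$ by a bounded number of arithmetic operations. So numerators and denominators are polynomially bounded.

**Proof of (c).** Use the common cap $35n+40/\alpha$, or any larger one, in lemma 1. Q.E.D.

## B Remaining proofs

### B.1 Proof of proposition 1

Fix $U$ and $a$, and put $\psi_i(B)=\big(v_i(a)-g_i(a)B-U_i\big)/(1-g_i(a))$. For every vector of bids,
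$$u_i(a,b)-U_i=(1-g_i(a))\,\big(\psi_i(\tilde b)-b_i\big).\tag{6}$$
So the bids at $a$ are truthful if and only if $b_i=\min\{\overline{b_i}(a),\psi_i(\tilde b)^+\}$ for all $i$. Truthful bid vectors thus correspond to the zeros of
$$H(B)=\sum_i\min\{\overline{b_i}(a),\psi_i(B)^+\}-B .$$

With negative externalities each $\psi_i$ is decreasing. With small positive externalities its slope is less than $1/n$. In both cases $H$ is continuous and piecewise linear, with at most $2n$ kinks and a negative slope on every piece. It therefore has a unique zero, which can be calculated in polynomial time. This defines the unique truthful bids $b(a)$.

Now $\phi_i(a)=\psi_i(w-v_0(a))$, so $H(w-v_0(a))=v_0(a)+\tilde\beta(a)-w$. Since $H$ is decreasing, this number has the same sign as $u_0(a,b(a))-w$. Hence (T1) says that no action gives the agent more than $w$, and the tight actions are those that give him exactly $w$. At a tight action $b(a)=\beta(a)$, and (6) becomes
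$$u_i(a,b(a))-U_i=(1-g_i(a))\,\big(\phi_i(a)-\beta_i(a)\big).\tag{7}$$

**Necessity.** In a truthful equilibrium (T1) holds and $a^o$ is tight. By (7), $\phi(a^o)=\beta(a^o)\ge0$, which is (T2). If (T4) fails, (7) shows that some principal strictly prefers another optimal action of the agent at unchanged bids. This violates definition 1.

If (T3) fails for $i$, he bids a positive amount on every tight action. Let him lower his bid by a small $\eta>0$ at $a^o$ and by $2\eta$ at the other tight actions. Since $A$ is finite, $a^o$ becomes the agent's unique best action, and principal $i$ gains.

**Sufficiency.** By (T1) and (T2), $a^o$ is optimal for the agent. By (T2), (T4) and (7), the principals obtain $U$ there.

Suppose that principal $i$ has a profitable deviation $(a',b_i'(\cdot))$. By (T3) the agent can still obtain $w$. Hence $b_i'(a')\ge b_i(a')$, with equality only if $a'$ is tight. It follows that $u_i(a',b(a'))>U_i$, so $b_i(a')$ is at its cap. Then $b_i'(a')=b_i(a')$ and $a'$ is tight. Now (7) gives $\phi_i(a')>\overline{b_i}(a')$, which contradicts (T4). Q.E.D.

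### B.2 Proof of proposition 2

Choose the units of the $p_i$ so that all slopes lie in $[1,\rho]$. Let $M$ bound all $|k_i(a)|$ and $|v_0(a)|$.

**Part 1. The core is not empty.** Fix $w>M$ and set $p_j=\pi$ for all $j$. The continuous function $\max_{a,S}F(a,S)$ is positive for very negative $\pi$ and negative for large $\pi$. Choose $\pi$ so that it is zero, and take a tight action $a$.

Suppose that $\phi_j(a)<0$ for some $j$. Then $\pi>(w-M)/\rho$, so $\phi_l(a)\le(1-1/\rho)w+2M$ for all $l$. Tightness gives
$$w\le M+(n-1)\big[(1-1/\rho)w+2M\big].$$
Since $\rho<\sigma$ means $(n-1)(1-1/\rho)<1$, this is false for large $w$. For such $w$ the action $a$ satisfies (T2), and the point is in the core.

**Part 2. The linear programs.** Since $\rho<\sigma$, the interval $\big(n-2,\ (n-1)/\rho\big)$ is not empty. Let $\mu$ be its midpoint and define
$$\Phi(p,w)=\tilde p-\mu w .$$

On the core, the inequalities for $S=\emptyset$, $S=\{j\}$ and $S=I$ give
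$$w\ge-M,\qquad p_j\ge-2M,\qquad\sum_jr_j(a)p_j\ge(n-1)w-(n+1)M .$$
The last two imply that $\rho\tilde p-(n-1)w$ is bounded below. Because $\mu<(n-1)/\rho$ and $w\ge-M$, so is $\Phi$.

For each $a^o$, minimize $\Phi$ over $(p,w,z)$ subject to $F(a^o,I)=0$ and, for all $j$ and $a$,
$$z_j(a)\ge\phi_j(a),\qquad z_j(a)\ge0,\qquad v_0(a)+\tilde z(a)\le w .$$
At least one of these programs is feasible and none is unbounded. The best of their solutions gives a point $x=(p,w)$ that minimizes $\Phi$ on the core.

**Part 3. The minimizer satisfies (T3).** Suppose that (T3) fails for $i$. Then $F(a,S)<0$ at $x$ whenever $i\notin S$, because equality would make $a$ tight with $\phi_i(a)\le0$. Consider two directions.

The direction $\Delta^1$ lowers $w$ by $1$, lowers $p_j$ by $1/\rho$ for each $j\ne i$, and keeps $p_i$ fixed. It lowers $\phi_i(a)$ by $1$ and raises no $\phi_j(a)$. So it raises no $F(a,S)$ with $i\in S$. It changes $\Phi$ by $\mu-(n-1)/\rho<0$.

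The direction $\Delta^2$ raises $w$ by $1$, raises $p_i$ by $n-2$, and keeps the other $p_j$ fixed. For $i\in S$ it changes $F(a,S)$ by
$$|S|-1-(n-2)\,r_i(a).$$
This is at most zero if $S\ne I$. It is positive if $S=I$, because $r_i(a)<\sigma$. The direction changes $\Phi$ by $n-2-\mu<0$.

Take a small $\eta>0$. Every point of the segment from $x+\eta\Delta^1$ to $x+\eta\Delta^2$ has a lower $\Phi$ than $x$ and satisfies $F(a,S)\le0$ for all $a$ and all $S\ne I$. Moreover, $\max_aF(a,I)$ is at most zero at the first end and positive at the second. So it is zero somewhere on the segment. That point is in the core, which contradicts the choice of $x$.

By proposition 1, $x$ yields a truthful equilibrium. Caps that are at least as large as its bids preserve truthfulness and only remove deviations. Q.E.D.

### B.3 Proof of proposition 3

Suppose that (T1)–(T4) hold. By symmetry let $a^o=1$, and put $x_j=\phi_j(1)$. Then $0\le x_j\le K$ and $w=\tilde x$.

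At an action $l\ne1$ we have $\phi_j(l)=x_j$ for $j\notin\{1,l\}$. Also, $\phi_1(l)$ is a number $y$ that does not depend on $l$. Eliminating $U_1$ from (1) and using $\rho\ge\sigma$ gives
$$y-x_1=\Big(1-\frac1\rho\Big)\tilde x_{-1}+\frac1{1-\gamma_0}>\frac{\tilde x_{-1}}{n-1}.$$
Choose $l\ne1$ with the smallest $x_l$. Then $y>x_1+x_l$. However, (T1) at $l$ implies $\min\{K,y\}\le x_1+x_l$. Therefore $K\le x_1+x_l<y$.

Since $y>K$, (T4) shows that action 1 is the only tight action. Then (T3) forces $x_j=0$ for all $j$. This gives $K\le0$, a contradiction. Q.E.D.

### B.4 Proof of proposition 6

Proposition 1 holds for games with income effects, with $\phi_i(a)=(v_i(a)-U_i)/m_i(a)$. In its proof $\psi_i$ becomes this constant, and $m_i(a)$ replaces $1-g_i(a)$ in (6) and (7).

**Proof of (a).** Write $\phi_i(a)=k_i(a)-r_i(a)p_i$, where $p_i$ is a positive multiple of $U_i$ and $1\le r_i(a)\le\rho$. I follow appendix B.2.

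To obtain a core point, take $p$ so negative that all $\phi_i(a)\ge0$, and let $w=\max_a\big(v_0(a)+\tilde\phi(a)\big)$.

Choose $\mu\in(1,\sigma/\rho)$ and minimize $\Phi=\tilde p+\mu w$ on the core. The inequality for $S=\{j:p_j<0\}$ bounds $\tilde p+w$ from below, and the inequality for $S=\emptyset$ bounds $w$ from below. So the minimum exists and is found by $|A|$ linear programs.

Suppose that (T3) fails for $i$ at the minimizer. Let $\Delta^1$ lower $w$ by $1$ and raise $p_i$ by $1$. For $i\in S$ it changes $F(a,S)$ by $1-r_i(a)\le0$, and it changes $\Phi$ by $1-\mu<0$.

Let $\Delta^2$ raise $w$ by $(n-2)\rho$ and lower $p_j$ by $1$ for each $j\ne i$. For $i\in S$ it changes $F(a,S)$ by $\sum_{j\in S\setminus\{i\}}r_j(a)-(n-2)\rho$. This is at most zero if $S\ne I$ and positive if $S=I$. It changes $\Phi$ by $\mu(n-2)\rho-(n-1)<0$.

The segment argument of appendix B.2 now gives a contradiction.

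**Proof of (b).** Finding a mixed Nash equilibrium of a two-player game with rational payoff matrices is PPAD-complete (Chen et al., 2009). Take such a game $(P,Q)$, normalized so that all payoffs lie in $(0,1]$. Let
$$R=\begin{pmatrix}0&P\\Q^T&0\end{pmatrix}$$
and let $N$ be the order of $R$. Consider the equations
$$z_l=\Big(1-\sum_{l'\ne l}(1-R_{ll'})\,z_{l'}\Big)^+,\qquad1\le l\le N.\tag{8}$$
They say that $z\ge0$ and $(Rz)_l\le\tilde z-1$, with equality when $z_l>0$. This is a version of the complementarity formulation of Lemke and Howson (1964).

Split a solution into blocks $(z',z'')$, one for each player. Clearly $z\ne0$. If $z''=0$, equality on the support of $z'$ gives $\tilde z=1$, which contradicts $0<(Q^Tz')_l\le\tilde z-1$. In the same way $z'\ne0$. Hence the normalized blocks form a Nash equilibrium.

Conversely, let $(\xi',\xi'')$ be a Nash equilibrium with payoffs $\pi_1,\pi_2$. Then $z=\lambda(\xi'/\pi_2,\ \xi''/\pi_1)$ solves (8) for $\lambda=(1/\pi_1+1/\pi_2-1)^{-1}$. So (8) has a solution.

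I now replace each index by many copies. This is a familiar way to weaken individual influence; see, for example, Goldberg and Katzman (2023). Let $d=(2N)^{\lceil1/\varepsilon\rceil}$ and take $d$ principals of each type $l$, so that $n=Nd$. If $i$ has type $l$ and $j$ has type $l'\ne l$, put $c_{ij}=(1-R_{ll'})/d$. If they have the same type, put $c_{ij}=0$.

The actions are $o,a_1,\dots,a_n$. At $o$, let $v_0=0$ and $u_j=-b_j$ for all $j$. At $a_i$, let
$$v_0=2-n,\qquad u_i=-2-b_i,\qquad u_j=\frac{1-b_j}{1-c_{ij}}\quad(j\ne i).$$
Since $n^{1-\varepsilon}\le Nd^{1-\varepsilon}\le d/2\le d-1$, the spread is at most $1+\frac1{d-1}\le1+n^{-1+\varepsilon}$.

Either leave the game uncapped, or define the caps by the subsistence level $-3$. In the second case every equilibrium has $U_j\ge-3$ for all $j$, and no cap binds at such utilities.

With $y=-U$,
$$\phi_j(o)=y_j,\qquad\phi_i(a_i)=y_i-2,\qquad\phi_j(a_i)=1+(1-c_{ij})y_j\quad(j\ne i).$$
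Condition (T1) at $o$ gives $w\ge\sum_jy_j^+$, and therefore $F(a_i,I)\le-1$ for every $i$. So the equilibrium action must be $o$, and (T2) says that $y\ge0$ and $w=\tilde y$.

Given this, (T1) at $a_i$ reads
$$\min\{y_i,2\}\ge1-\sum_jc_{ij}y_j .$$
Since $\phi_i(a_j)>0$ for $j\ne i$, (T3) holds for $i$ exactly when $y_i=0$ or this inequality is an equality. Thus truthful equilibria correspond to the solutions of
$$y_i=\Big(1-\sum_jc_{ij}y_j\Big)^+,\qquad i\in I .$$
The right side depends only on the type of $i$. So principals of the same type $l$ share one value $z_l$, and the equations reduce to (8). Hence a truthful equilibrium exists, and each one yields a Nash equilibrium of $(P,Q)$ in polynomial time. Q.E.D.
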